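\documentclass{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb, enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\CE{\mathcal{E}}
\def\CG{\mathcal{G}}
\def\CL{\mathcal{L}}
\def\CQ{\mathcal{Q}}
\def\bR{\mathbb{R}}
\def\bx{\mathbf{x}}
\def\ES{\mathrm{ES}}
\def\kl{\mathrm{kl}}
\def\Qpar{\CQ_{\mathrm{Par}}}
\def\Qiid{\CQ_{\mathrm{iid}}}
\def\Qex{\CQ_{\mathrm{ex}}}
\def\Qst{\CQ_{\mathrm{st}}}

\begin{document}
\title{Data requirements for convex risk measures -- a distribution-free approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Capital estimated from $N$ past losses is called sufficient if the next loss, net of this capital, has nonpositive risk. We determine when this can be guaranteed assuming nothing about the tails beyond a finite mean. Every law-invariant convex risk measure has an explicit index $K$, and a monotone, cash-additive sufficient rule exists if and only if $N\geq K$. The threshold is the same for the one-parameter Pareto family as for all stationary sequences. For $N\geq K$, a regularized data-robust risk measure is sufficient for every iid law, and it is consistent. For distortion risk measures we find the optimal order of the excess capital. For stationary data, with no mixing assumption, consistent sufficient rules exist exactly when $K$ is finite and mixtures of acceptable laws are acceptable. Expected shortfall at level $\beta$ has no sufficient rule, but its residual risk can be held below a fraction $\epsilon$ of the expected buffer, by a rule of the above type, exactly when $(N-1)\beta\epsilon\geq1$.
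\end{abstract}

\section{Introduction}

A risk measure $\rho$ converts the distribution of a loss into an amount of capital. Nobody is given that distribution. The capital actually set aside is a function $\eta$ of $N$ past observations, and the position actually held is the difference $X-\eta$ between the next loss and this estimate. Both terms are random, and the position may be unacceptable according to the very risk measure that was being estimated.

The difficulty is greatest for heavy-tailed losses. Embrechts, Kl\"uppelberg and Mikosch \cite{EKM} warn that error bounds for high quantiles rest on assumptions which cannot be checked, and Bahadur and Savage \cite{BS} show that without some such assumption there is no useful confidence bound even for the mean. Cohen \cite{Cohen2016, Cohen2017} studies the problem through data-robust (DR) risk measures, which maximize the risk over models, penalized by their fit to the data. He finds that the DR-expected shortfall at level $\beta$ is infinite in a Pareto model, and can be regularized when $1/\beta$ grows polynomially more slowly than $N$. These results are asymptotic, and concern one method in one model. They raise a general question: how many observations does a given risk measure need?

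To answer this for all methods at once, we need a standard of success. We use the condition
\[\rho(X-\eta)\leq 0\quad\text{under every model considered.}\]
The left side is the residual estimation risk of Bignozzi and Tsanakas \cite{BT} (see also Gerrard and Tsanakas \cite{GT}), and Pitera and Schmidt \cite{PS2018, PS2022} call an estimator with this property sufficient. These authors give exact solutions in location-scale models, and approximate or numerical corrections for parametric heavy-tailed models.

Distribution-free solutions come from conformal prediction. For Value at Risk one takes a suitable order statistic \cite{VGS}. For risk measures which see the size of a loss, conformal risk control \cite{CRC, Yeh} replaces the unseen loss by a known upper bound. Feldman, Giesecke and Weber \cite{FGW} have recently characterized the risk measures for which this works on bounded exchangeable data; among weakly continuous coherent ones, they are the expectiles. For the others they prove asymptotic validity on bounded iid data, and show that the rule can fail in finite samples. To our knowledge, no consistent distribution-free solution was known for unbounded losses, for any convex risk measure other than the mean.

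Here we solve the problem for all law-invariant convex risk measures, assuming only that losses have a finite mean. The answer is governed by a single number $K(\rho)$, the largest ratio between the weights which $\rho$ can give to the worst and to the best outcomes.
\begin{itemize}
\item A monotone, cash-additive sufficient rule exists if and only if $N\geq K(\rho)$ (Theorem \ref{thm:threshold}). If $\rho$ is coherent and $K(\rho)=\infty$, no rule with finite expected capital is sufficient (Theorem \ref{thm:anyrule}).
\item For every $N\geq K(\rho)$, an explicit DR-risk measure is sufficient for all iid laws, and it converges to the true risk under each of them (Theorem \ref{thm:DR}).
\item For distortion risk measures, this rule holds excess capital of the smallest possible order under a bound on the $p$th moment, $p\neq2$. A second rule, equally distribution-free, has excess $O(1/N)$ in smooth cases, an order which knowledge of the Pareto model would not improve (Theorems \ref{thm:lower} and \ref{thm:fast}).
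\item For arbitrary stationary data, sufficiency and consistency can be combined exactly when $K(\rho)<\infty$ and mixtures of acceptable laws are acceptable (Theorem \ref{thm:stat}).
\end{itemize}

We take these points in order, and then turn to particular risk measures. For expected shortfall we obtain an exact form of the barrier $\beta\approx c/N$ suggested in \cite{Cohen2017}, and for expectiles an exact conformal correction which needs no bound on the losses. Two longer calculations are deferred to the Appendix.

\begin{remark}
There is no conflict with \cite{BS}. A catastrophe with small probability $s$ is usually absent from the sample, and then we hold too little capital. However, while it strikes the next period with probability $s$, it appears in the sample with probability about $Ns$, and then we hold too much. Both effects are proportional to the size of the catastrophe, so they can be balanced without knowing that size, provided $\rho$ gives enough credit for a surplus. Like conformal coverage, the guarantee is over the sample and the next loss jointly, as seen by a supervisor who pools many firms or runs a long backtest. It is not conditional on the sample at hand.
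\end{remark}

\section{Sufficient rules}

Let $X_1,X_2,\dots$ be integrable losses on an atomless probability space. We observe $\bx_N=(X_1,\dots,X_N)$ and must cover $X=X_{N+1}$. We write $X_{(1)}\geq\dots\geq X_{(N)}$ for the ordered sample, $M_N=X_{(1)}$ for its maximum and $\hat P_N$ for its empirical law. The survival functions of $X$, of $\hat P_N$ and of a law $Q$ are $S$, $S_N$ and $S_Q$.

A \emph{distortion} is a continuous, concave, nondecreasing function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. It defines the coherent risk measure
\begin{equation}\label{eq:choquet}
\rho_g(Z)=\int_0^\infty\Big(g\big(P(Z>t)\big)+g\big(P(Z>-t)\big)-1\Big)dt .
\end{equation}
There is a probability measure $\mu_g$ on $(0,1]$ with $g(s)=\int\min(s/\beta,1)\mu_g(d\beta)$, and
\begin{equation}\label{eq:dual}
\rho_g(Z)=\int \ES_\beta(Z)\,\mu_g(d\beta)=\sup_D E[DZ].
\end{equation}
Here $D$ ranges over variables distributed as $g'(U)$, with $U$ uniform, and the expected shortfall is given by
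\[\beta\,\ES_\beta(Z)=\max_{P(A)=\beta}E[ZI_A]=\inf_y\big\{\beta y+E(Z-y)^+\big\}.\]
Throughout, $\rho$ is a risk measure of the form
\begin{equation}\label{eq:kusuoka}
\rho(Z)=\sup_{g\in\CG}\big\{\rho_g(Z)-\tilde\alpha(g)\big\},
\end{equation}
where $\CG$ is a set of distortions and $\tilde\alpha:\CG\to[0,\infty)$ has infimum zero. Every law-invariant convex risk measure on bounded variables with $\rho(0)=0$ has this form, and in the coherent case we can and do take $\tilde\alpha=0$ (see Kusuoka \cite{Kusuoka}, Jouini, Schachermayer and Touzi \cite{JST}, and F\"ollmer and Schied \cite[Sections 4.5--4.6]{FS}). The formula extends $\rho$ to integrable variables. We write $\rho(Q)$ for the risk of a variable with law $Q$, and call $Q$ \emph{acceptable} if $\rho(Q)\leq0$.

\begin{definition}
A rule is a Borel function $\eta:\bR^N\to\bR$, which we identify with the variable $\eta(\bx_N)$.
\begin{enumerate}[(i)]
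\item It is monetary if it is nondecreasing in each argument, $\eta(0)=0$, and adding a constant to every observation adds that constant to $\eta$.
\item It is sufficient for a family $\CQ$ of models if, under each $P\in\CQ$, it is integrable and $\rho(X-\eta)\leq0$.
\item A sequence of rules $\eta_N$ is consistent under $P$ if $E_P|\eta_N-\rho(X)|\to0$.
\end{enumerate}
\end{definition}

A monetary rule lies between $X_{(N)}$ and $M_N$. We consider four families of models,
\[\Qpar\subset\Qiid\subset\Qex\subset\Qst.\]
The last three consist of all iid, all exchangeable and all stationary integrable sequences. The first is the family used in \cite{Cohen2017}, in which the losses are iid with $S(x)=x^{-\theta}$ for $x\geq1$, and $\theta>1$.

\begin{remark}
If $\eta$ is convex and monetary, then $\phi\mapsto\eta(\phi(X_1),\dots,\phi(X_N))$ is a data-driven convex expectation, as sought in \cite{Cohen2016}. Our guarantees apply to each fixed $\phi$, so the underlying observations may take values in any measurable space. Aichele, Cialenco, Jelito and Pitera \cite{ACJP} give the economic case for imposing such axioms on an estimator.
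\end{remark}

\subsection{The data requirement of a risk measure}

\begin{definition}
For a distortion $g$, let $a_g=g'(1-)\in[0,1]$ and $b_g=g'(0+)\in[1,\infty]$. The index of $\rho$ is
\[K=K(\rho)=\sup_{g\in\CG}\frac{b_g}{a_g}\in[1,\infty].\]
\end{definition}

For $\kappa\in[1,\infty)$, put $\ell_\kappa(z)=\kappa z^+-z^-$. The expectile $e_\kappa(Z)$ is the root $y$ of $E\ell_\kappa(Z-y)=0$. It is a law-invariant coherent risk measure \cite{BKMR}.

\begin{proposition}\label{prop:index}
The index is the smallest $\kappa$ with $\rho\leq e_\kappa$, and is infinite if there is none. In particular, it does not depend on the representation \eqref{eq:kusuoka}. If $K<\infty$, then for $g\in\CG$,
\begin{equation}\label{eq:ab}
\rho_g(Z)\leq b_gE[Z^+]-a_gE[Z^-],
\end{equation}
and for integrable laws $Q,Q'$,
\begin{equation}\label{eq:lip}
|\rho(Q)-\rho(Q')|\leq K\int_\bR|S_Q-S_{Q'}|\,dx.
\end{equation}
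\end{proposition}
\begin{proof}
As $a_g\leq D\leq b_g$ in \eqref{eq:dual}, we have \eqref{eq:ab}. Its right side is at most $a_gE\ell_K(Z)$, so $\rho\leq e_K$. As $b_g\leq K$, the quantile coupling gives \eqref{eq:lip}. Now suppose $\rho\leq e_\kappa$. Let $Z$ equal $t$ with probability $s$, equal $-t$ with probability $\kappa s$, and vanish otherwise. Then $e_\kappa(Z)=0$, so $t(g(s)+g(1-\kappa s)-1)\leq\tilde\alpha(g)$. Letting $t\to\infty$ and then $s\to0$ gives $b_g\leq\kappa a_g$.
\end{proof}

\begin{theorem}\label{thm:threshold}
For each $N\geq1$, the following are equivalent.
\begin{enumerate}[(i)]
\item $N\geq K(\rho)$.
\item Some monetary rule is sufficient for $\Qst$.
\item Some monetary rule is sufficient for $\Qpar$.
\end{enumerate}
If $N<K(\rho)$, then $\rho(X-\eta)$ is unbounded over $\Qpar$ for every monetary $\eta$.
\end{theorem}
\begin{proof}
Assume (i). We show that $M_N$ is sufficient. By stationarity, the numbers
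\[d_n=E[M_{n+1}]-E[M_n]=E(X_{n+1}-M_n)^+\]
are nonincreasing, since omitting $X_1$ from the maximum in $d_{n+1}$ gives $d_n$. (For indicator variables this is familiar from Kac's work on recurrence times \cite{Kac}.) Hence
\[E(X-M_N)^-=E[M_{N+1}]-E[X]=d_1+\dots+d_N\geq N\,E(X-M_N)^+,\]
and \eqref{eq:ab} gives (ii). Clearly (ii) implies (iii).

If $N<K$, choose $g\in\CG$ and finite numbers $a>a_g$ and $b<b_g$ with $b>Na$. Let $Z=X-M_N$. As $t\to\infty$, uniformly in $\theta\in(1,2]$,
\[P(Z>t)\geq P(X>t+\sqrt t)\,P(M_N\leq\sqrt t)=(1-o(1))t^{-\theta},\]
while $P(Z\leq-t)\leq Nt^{-\theta}$. The integrand in \eqref{eq:choquet} is therefore at least $(b-Na)t^{-\theta}$ beyond some $t_0$ which does not depend on $\theta$. For any monetary $\eta$,
\[\rho(X-\eta)\geq\rho_g(Z)-\tilde\alpha(g)\geq(b-Na)\frac{t_0^{1-\theta}}{\theta-1}-t_0-\tilde\alpha(g),\]
which tends to infinity as $\theta\downarrow1$.
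\end{proof}

One might hope to deal with an infinite index by extrapolating beyond the sample maximum. For coherent risk measures this cannot succeed.

\begin{theorem}\label{thm:anyrule}
Suppose $\rho$ is coherent. If, for some $N$, some rule is sufficient for $\Qiid$, then $K(\rho)<\infty$.
\end{theorem}
\begin{proof}
Let $L=|\eta(0)|+1$, and let $C$ be the supremum of $E_P|\eta|$ over iid models with $E_P|X|\leq L$. Then $C<\infty$. Otherwise there would be marginal laws $P_n$ in this set with $E_{P_n}|\eta|\geq n2^{nN}$, and $\eta$ would not be integrable for the marginal law $\sum_{n\geq1}2^{-n}P_n$.

Let each loss equal $L/s$ with probability $s$, and zero otherwise. The event $A=\{\bx_N=0\}$ has $P(A^c)\leq Ns$. For $g\in\CG$, choose $D$ in \eqref{eq:dual} to take its largest values on $A\cap\{X>0\}$ and its smallest values on $A^c$. With $g'$ the left derivative,
\[0\geq E[D(X-\eta)]\geq\frac Ls\,g\big(s(1-s)^N\big)-|\eta(0)|-g'(1-Ns)\,C.\]
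Letting $s\to0$ gives $Lb_g\leq|\eta(0)|+a_gC$. As $b_g\geq1$, this implies $b_g\leq a_gC$, so $K\leq C$.
\end{proof}

\section{Regularization by the maximum}

The sample maximum is sufficient, but it is of no use as an estimate of $\rho(X)$. We now suppose $K<\infty$ and seek a rule which is also consistent. The plug-in estimate $\rho(\hat P_N)$ will not do.

\begin{example}\label{ex:coin}
Let $\rho=\rho_g$, with $g$ not the identity, and let the losses be Bernoulli with mean $s$. Consider a symmetric rule with $\eta(0)=0$ and $\eta(1,0,\dots,0)=w\geq0$. By \eqref{eq:choquet},
\[\rho_g(X-\eta)=s(b_g-Na_gw)+o(s)\qquad\text{as }s\to0.\]
Sufficiency thus requires $w\geq K/N$. The plug-in estimate has $w=g(1/N)\leq b_g/N<K/N$, so it fails for every $N$.
\end{example}

This suggests two corrections. We allow for ordinary sampling error by maximizing over all laws which fit the data, as in the case $\gamma=\infty$ of \cite{Cohen2017}. The maximum would be infinite if these laws could put mass beyond the sample, so we forbid this, and compensate by giving extra weight, of order $1/N$, to the largest observation.

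Write $\kl(t,u)=t\log\frac tu+(1-t)\log\frac{1-t}{1-u}$. Our divergence is the largest binomial log-likelihood ratio over all thresholds,
\[\alpha_{\bx_N}(Q)=\sup_x N\,\kl\big(S_N(x),S_Q(x)\big).\]
This is the statistic of Berk and Jones \cite{BJ}, from which Owen \cite{Owen} built confidence bands. For bounded losses, maximizing a risk measure over a band is an established way to obtain a confidence bound \cite{LL}.

\begin{definition}
For $N\geq K$, let
\[k=2\log(12K^2),\qquad\lambda=\frac{K(k+1)}{N+Kk}\in(0,1].\]
The regularized DR-risk is
\[\CE_N=(1-\lambda)\sup\Big\{\rho(Q):\ Q\big([X_{(N)},M_N]\big)=1,\ \alpha_{\bx_N}(Q)\leq k\Big\}+\lambda M_N.\]
\end{definition}

No optimization over laws is needed to compute this. Put
\[u(t)=\max\{u\in[t,1]:N\,\kl(t,u)\leq k\}.\]
As $\kl$ is jointly convex, $u$ is concave, and as $u(1)=1$ it is nondecreasing. The supremum is attained by the stochastically largest admissible law $Q^+$, whose survival function is $u(S_N(x))$ for $x<M_N$, and zero for $x\geq M_N$.

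\begin{lemma}\label{lem:binomial}
Let $J$ be binomial with parameters $N\geq2$ and $s$, and let $k\geq2$. Then
\[E\big(s-u(J/N)\big)^+\leq12e^{-k/2}\,E(J/N-s)^+.\]
\end{lemma}
\begin{proof}
This is proved in the Appendix.
\end{proof}

\begin{theorem}\label{thm:DR}
For every $N\geq K$, the rule $\CE_N$ is convex and monetary, is positively homogeneous if $\rho$ is coherent, and is sufficient for $\Qiid$. Under every $P\in\Qiid$,
\begin{equation}\label{eq:error}
E|\CE_N-\rho(X)|\leq8Kk\int_\bR h_N(S(x))\,dx,
\end{equation}
where $h_N(s)=\min\{s(1-s),\sqrt{s(1-s)/N}\}$. In particular, $\CE_N$ is consistent under every $P\in\Qiid$.
\end{theorem}
\begin{proof}
If $N=1$ then $\rho$ is the mean and $\CE_1=X_1$, so we suppose $N\geq2$.

\emph{Reduction to coin tossing.} For $c:\{0,\dots,N\}\to[0,1]$ with $c(0)=0$ and $c(N)=1$, let
\[\eta_c=\sum_{j=1}^N\big(c(j)-c(j-1)\big)X_{(j)}.\]
If $c$ is nondecreasing and concave, the weights are nonnegative and nonincreasing, so $\eta_c$ is monetary and sublinear. For $g\in\CG$, put
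\[c_0(j)=g(u(j/N))I_{j\geq1},\qquad c_1(j)=I_{j\geq1},\qquad c_g=(1-\lambda)c_0+\lambda c_1.\]
These are nondecreasing and concave, with $\eta_{c_0}=\rho_g(Q^+)$ and $\eta_{c_1}=M_N$. Hence
\[\CE_N=\sup_{g\in\CG}\big\{\eta_{c_g}-(1-\lambda)\tilde\alpha(g)\big\}.\]
This gives the structural claims, and shows that $\rho_g(X-\CE_N)-\tilde\alpha(g)\leq\rho_g(X-\eta_{c_g})$. Moreover,
\[X-\eta_{c_g}=\int_\bR\Big(I_{X>x}-c_g\big(NS_N(x)\big)\Big)dx,\]
where the integrand is bounded and vanishes outside the range of the $N+1$ losses. By \eqref{eq:dual} and Fubini's theorem, sufficiency will follow from
\begin{equation}\label{eq:coin}
\rho_g\big(\xi-c_g(J)\big)\leq0,
\end{equation}
for independent $\xi\sim\mathrm{Bernoulli}(s)$ and $J\sim\mathrm{Binomial}(N,s)$, with $s\in(0,1)$.

\emph{Proof of \eqref{eq:coin}.} Write $a=a_g$, $b=b_g$, $p_0=(1-s)^N$ and $m=(1-s)(1-p_0)$. As $1-p_0\geq P(J=1)$, we have $m\geq Nsp_0$. The variable $\xi-c_1(J)$ equals $1$ with probability $sp_0$, equals $-1$ with probability $m$, and otherwise vanishes. By \eqref{eq:ab},
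\begin{equation}\label{eq:slack}
\rho_g\big(\xi-c_1(J)\big)\leq bsp_0-am\leq-\frac{am}{N}(N-K).
\end{equation}

For $c_0$, subadditivity gives $\rho_g(\xi-c_0(J))\leq\rho_g(g(s)-c_0(J))$. If $s\leq u(0)$, then $g(s)-c_0(J)\leq g(s)I_{J=0}$. If $s>u(0)$, we write
\[g(s)-c_0(J)=\big(g(s)-g(u(J/N))\big)+g(u(0))I_{J=0}.\]
The slopes of $g$ lie in $[a,b]$, so by \eqref{eq:ab} the risk of the first term is at most
\[b^2E\big(s-u(J/N)\big)^+-a^2E(J/N-s)^+.\]
This is nonpositive by Lemma \ref{lem:binomial}, since $12e^{-k/2}=K^{-2}$. In both cases,
\[\rho_g\big(\xi-c_0(J)\big)\leq g\big(s\wedge u(0)\big)g(p_0)\leq b\,\big(s\wedge u(0)\big)\,g(p_0).\]
We bound the last two factors. First,
\[sg(p_0)\leq Kasp_0\leq am\leq(1-s)\big(1-g(p_0)\big),\]
so $g(p_0)\leq1-s$. Second, $1-(1-s)^N$ is concave and increasing in $s$, vanishes at zero, and equals $1-e^{-k}\geq k/(k+1)$ at the point $u(0)=1-e^{-k/N}\leq k/N$. Thus $s\wedge u(0)\leq(k+1)(1-p_0)/N$, and
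\begin{equation}\label{eq:deficit}
\rho_g\big(\xi-c_0(J)\big)\leq\frac{am}{N}K(k+1).
\end{equation}
Our choice of $\lambda$ solves $(1-\lambda)K(k+1)=\lambda(N-K)$. By convexity, \eqref{eq:slack} and \eqref{eq:deficit} give \eqref{eq:coin}.

\emph{The error bound.} With $d=u(t)-t$,
\[\frac kN\geq\kl(t,u(t))=\int_t^{t+d}\frac{v-t}{v(1-v)}\,dv\geq\frac{d^2}{2(t(1-t)+d)},\]
and so
\begin{equation}\label{eq:width}
u(t)-t\leq\sqrt{2kt(1-t)/N}+2k/N.
\end{equation}
For $t\in[1/N,1-1/N]$ we have $h_N(t)\geq1/(2N)$ and $\sqrt{t(1-t)/N}\leq\sqrt2\,h_N(t)$. As $k\geq4$, it follows that $u(t)-t\leq5kh_N(t)$ and $\lambda\leq2K(k+1)h_N(t)$. These bounds apply to $t=S_N(x)$ for $X_{(N)}\leq x<M_N$, so by \eqref{eq:lip},
\[0\leq\CE_N-\rho(\hat P_N)\leq K(7k+2)\int h_N(S_N)\,dx.\]
As $h_N$ is concave, $Eh_N(S_N)\leq h_N(S)$. Also $E|S_N-S|\leq2h_N(S)$, so \eqref{eq:lip} bounds $E|\rho(\hat P_N)-\rho(X)|$ by $2K\int h_N(S)dx$. Adding these gives \eqref{eq:error}. Its right side tends to zero by dominated convergence, as $\int S(1-S)dx<\infty$.
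\end{proof}

Together with Theorems \ref{thm:threshold} and \ref{thm:anyrule}, this settles the iid problem.

\begin{corollary}
There are monetary rules, sufficient for $\Qiid$ for all large $N$ and consistent under every $P\in\Qiid$, if and only if $K(\rho)<\infty$. For coherent $\rho$, the word `monetary' may be omitted.
\end{corollary}

\subsection{The cost of sufficiency}

The integral in \eqref{eq:error} has the order of the expected Wasserstein distance between $\hat P_N$ and the true law (see Bobkov and Ledoux \cite{BL}). If $E|X|^p\leq1$, then $S(1-S)\leq|x|^{-p}$, and the integral is $O(N^{1/p-1})$ for $1<p<2$ and $O(N^{-1/2})$ for $p>2$. The same bounds then hold for the \emph{excess capital}
\[\Delta_P(\eta)=E_P[\eta]-\rho(X).\]
For the mean, the sample average is sufficient and has no excess. For any other distortion, sufficiency forces us to pay for estimation error in capital.

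\begin{theorem}\label{thm:lower}
Let $\rho=\rho_g$, with $K<\infty$ and $g$ not the identity. In each case below there is $c>0$ such that the bound holds for every $N$ and every rule $\eta$ sufficient for $\CQ$.
\begin{enumerate}[(i)]
\item If $\CQ$ is the set of iid models with $E|X|^p\leq1$, where $p>1$, then $\sup_{P\in\CQ}\Delta_P(\eta)\geq cN^{-\min(1/2,\,1-1/p)}$.
\item If $\CQ$ is the set of Pareto models with $\theta\in[\theta_1,\theta_2]$, where $1<\theta_1<\theta_2$, then $\sup_{P\in\CQ}\Delta_P(\eta)\geq c/N$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $[\beta_1,\beta_2]\subset(0,1)$ with $\mu_0=\mu_g([\beta_1,\beta_2])>0$, and put $\tau_0=\frac12\min(\beta_1,1-\beta_2)$. Write $X=q(U)$, where $q$ is the quantile function and $U$ is uniform and independent of the sample. For $\tau\in(0,\tau_0]$, let
\[\omega(\tau)=\sup_{\beta\in[\beta_1,\beta_2]}\big\{q(1-\beta+\tau)-q(1-\beta-\tau)\big\}.\]
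Put $d=E|\eta-E\eta|$ and $H=I_{\eta<E\eta}-P(\eta<E\eta)$. For $\beta\in[\beta_1,\beta_2]$, the event $A=\{U>1-\beta-\tau H\}$ has probability $\beta$. Conditioning on the sample, and using $E[H]=0$ and $|H|\leq1$, we find
\[E[\eta I_A]=\beta E\eta-\tau d/2,\qquad E[XI_A]\geq\beta\,\ES_\beta(X)-\tau\omega(\tau).\]
For every $\beta$, the event $\{U>1-\beta\}$ gives $\ES_\beta(X-\eta)\geq\ES_\beta(X)-E\eta$. We integrate the better of these bounds against $\mu_g$. Sufficiency then implies
\begin{equation}\label{eq:price}
\Delta_P(\eta)\geq\mu_0\tau\big(d/2-\omega(\tau)\big)^+.
\end{equation}
In particular $\Delta_P\geq0$, and $E|\eta-\rho(X)|\leq d+\Delta_P$.

We now use Le Cam's two-point argument. If the laws of $\bx_N$ under two models are within $1/2$ in total variation, then under one of them $E|\eta-\rho(X)|$ is at least a quarter of the difference in risks. For stochastically ordered laws, that difference is at least $a_g$ times the difference in means. All the pairs below are this close when $c_1$ is a small constant, either directly or by Pinsker's inequality.

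For (i), let the losses equal $M$ with probability $s<\beta_1/2$, and zero otherwise. Then $\omega(\tau_0)=0$, and \eqref{eq:price} bounds $d+\Delta_P$ by a constant multiple of $\Delta_P$. Take $M=1$ with $s\in\{\beta_1/4,\ \beta_1/4+c_1N^{-1/2}\}$, and then $M=N^{1/p}$ with $s\in\{0,\ c_1/N\}$.

For (ii), $\omega(\tau)\leq C\tau$ uniformly. For one of the parameters $\theta_1$ and $\theta_1+c_1N^{-1/2}$ we have $d+\Delta_P\geq2c_2N^{-1/2}$. Either $\Delta_P\geq c_2N^{-1/2}$, or $d\geq c_2N^{-1/2}$ and we take $\tau$ to be a small multiple of $N^{-1/2}$ in \eqref{eq:price}.
\end{proof}

By (i), the excess of $\CE_N$ has the optimal order when $p\neq2$. Part (ii) leaves room for a parametric rule to do much better at a smooth law. In fact, a distribution-free rule can match it.

Let $\rho=\rho_g$, write $a=a_g$ and $b=b_g$, and let $\nu(d\beta)=\beta^{-1}\mu_g(d\beta)$ on $(0,1)$, so that $\nu$ has mass $b-a$. Take $N\geq3$. For $\beta\leq1/2$, put $j_\beta=\lfloor N\beta\rfloor+1$ and $w_\beta=j_\beta/N$. For $\beta>1/2$, put $j_\beta=\lfloor N\beta\rfloor$ and $w_\beta=1-j_\beta/N$. With $\bar X_N$ the sample mean, $n=\lfloor(N-1)/2\rfloor$, and $E_G$ the expectation over an independent standard normal $G$, define
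\begin{gather*}
B=\int w_\beta\big(X_{(j_\beta)}-X_{(j_\beta+1)}\big)\nu(d\beta),\qquad V=\frac bn\Big(\pi\sum_{i=1}^N(X_i-\bar X_N)^2\Big)^{1/2},\\
\Psi=\sup_{y\in\bR}\frac1{2N}\sum_{i=1}^NE_G\big(V|G|-|X_i-y|\big)^+.
\end{gather*}
The term $B$ pays for the bias of the plug-in estimate, and responds to gaps in the sample. The term $\Psi$ pays for its variability, and responds to clusters and to outliers.

\begin{theorem}\label{thm:fast}
Let $\rho=\rho_g$ with $K<\infty$. For every $N\geq3$, the rule
\[\eta^*_N=\rho_g(\hat P_N)+B/a+(K-1)\Psi\]
is sufficient for $\Qiid$. Suppose further that $X$ has finite variance and a bounded density, and that either $\nu$ has a bounded density, or $\nu$ has compact support in $(0,1)$ and the quantile function of $X$ is locally Lipschitz. Then $\Delta_P(\eta_N^*)=O(1/N)$.
\end{theorem}
\begin{proof}
This is proved in the Appendix.
\end{proof}

\begin{remark}
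The conditions on $X$ hold for every Pareto law with $\theta>2$. The rule $\eta_N^*$ is equivariant under changes of location and scale, but need not be monotone. This is why it can be sufficient for $N<K$. By Example \ref{ex:coin}, it must then sometimes charge more than the largest possible loss, so the threshold $N=K$ keeps its significance.
\end{remark}

\section{Dependent observations}

Theorem \ref{thm:threshold} needed only stationarity. Consistency imposes a further condition, because the data may come from one of several regimes. We call $\rho$ \emph{mixture-stable} if every mixture of two acceptable laws is acceptable. This property was studied by Weber \cite{Weber}, and is the one found in \cite{FGW} for bounded exchangeable data; the necessity argument below follows theirs. We show that, when $K<\infty$, it is enough without either boundedness or exchangeability.

\begin{theorem}\label{thm:stat}
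The following are equivalent.
\begin{enumerate}[(i)]
\item $K(\rho)<\infty$ and $\rho$ is mixture-stable.
\item For all large $N$ there are convex monetary rules which are sufficient for $\Qst$, and consistent under every ergodic $P\in\Qst$.
\item For all large $N$ there are monetary rules which are sufficient for $\Qex$, and consistent under every $P\in\Qiid$.
\end{enumerate}
The rules in (ii) then exist for all $N\geq K$. A coherent $\rho$ satisfies these conditions if and only if it is an expectile.
\end{theorem}

For a convex function $\ell$ with slopes in $[1,K]$, the shortfall risk $\rho^\ell(Z)$ is the root $y$ of $E\ell(Z-y)=0$. It is $K$-Lipschitz on $L^1$. We need a representation in the style of \cite{Weber} which keeps track of the slopes.

\begin{lemma}\label{lem:shortfall}
Under condition (i), $\rho=\sup_{(\ell,c)\in\CL}\{\rho^\ell-c\}$ for some set $\CL$ of pairs in which $c\geq0$, and $\ell$ is convex with slopes in $[1,K]$ and $\ell(0)=0$.
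\end{lemma}
\begin{proof}
Let $Z$ take finitely many values, with $\rho(Z)>0$. Embed the integrable laws in $L^1(\bR)$ by $Q\mapsto S_Q-I_{(-\infty,0)}$. The acceptable laws form a convex set. So do the laws dominating $Z$ in convex order, and these have risk at least $\rho(Z)$. By \eqref{eq:lip} the two sets are at positive distance, so an element of $L^\infty(\bR)$ separates them strictly. A suitable primitive of it is a Lipschitz function $\ell_0$ whose expectation is at most zero on the first set, and at least some $\delta>0$ on the second.

Let $\ell(z)$ be the infimum of $E\ell_0(z+Y)$ over finitely valued $Y$ with mean zero. Spreading each value of $Z$ in this way shows that $E\ell(Z)\geq\delta$. Thus $\ell$, the convex envelope of $\ell_0$, is finite and Lipschitz, and its expectation is at most zero under acceptable laws. Let $a\leq b$ be its slopes at $-\infty$ and $+\infty$. If $e_K(Y)\leq0$ then $tY$ is acceptable for all $t>0$, and letting $t\to\infty$ gives $bE[Y^+]\leq aE[Y^-]$. Taking $Y=-1$ gives $a\geq0$, and taking $Y=\pm1$ with odds $1:K$ gives $b\leq Ka$. As $\ell(0)\leq0<E\ell(Z)$, the function is not constant. Hence $a>0$, and we may rescale to $a=1$.

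We have found $\ell$ with slopes in $[1,K]$ such that $\rho^\ell\leq\rho$ and $\rho^\ell(Z)>0$. By translation, $\rho$ is the supremum of such $\rho^\ell$ on finitely valued variables, and by Lipschitz continuity on all of $L^1$. Finally, each $\ell$ has a root $c\geq0$, and we replace it by the pair $(\ell(\cdot+c),c)$.
\end{proof}

Our rule is built from an asymmetric exponentially weighted average. Fix $\ell$ as in the lemma, put $r=N^{-1/2}$ and $\bar r=r+2/N$, and suppose $K\bar r\leq1$. Let
\[\Lambda(y,x)=y+\bar r\,\ell(x-y)^+-r\,\ell(x-y)^-.\]
Define $y(x_1)=x_1$ and $y(x_1,\dots,x_{n+1})=\Lambda(y(x_1,\dots,x_n),x_{n+1})$, and average over all starting times:
\[\eta^\ell=\frac1N\sum_{n=1}^Ny(X_{N-n+1},\dots,X_N).\]
Updates of this kind, and the telescoping sum used below, are standard in online calibration \cite{GC, AJT}. There they leave a boundary term, which is usually controlled by a bound on the losses. Here the gap between $\bar r$ and $r$ absorbs that term completely.

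\begin{proof}[Proof of Theorem \ref{thm:stat}]
Assume (i). For the finitely many $N\geq K$ with $K\bar r>1$, we use $M_N$. Otherwise we use $\eta=\sup_{\CL}\{\eta^\ell-c\}$. The map $\Lambda$ is convex and monetary, and $\inf_\CL c=0$, so $\eta$ is also convex and monetary.

\emph{Sufficiency.} It is enough to show $E\ell(X-\eta^\ell)\leq0$ for each $\ell$. Let $Y_n=y(X_1,\dots,X_n)$ and $A_n^\pm=E[\ell(X_{n+1}-Y_n)^\pm]$. Summing the recursion,
\begin{equation}\label{eq:telescope}
\sum_{n=1}^N(\bar rA_n^+-rA_n^-)=E[Y_{N+1}]-E[X].
\end{equation}
Now $Y_{n+1}\leq X_{n+1}+(Y_n-X_{n+1})^+$, and $\Lambda$ is nondecreasing and $1$-Lipschitz in $y$. Comparing with the recursion restarted at time $n+1$, we get
\[Y_{N+1}\leq y(X_{n+1},\dots,X_{N+1})+(Y_n-X_{n+1})^+,\qquad1\leq n\leq N.\]
The slopes of $\ell$ are at least one, so $E[Y_n]-E[X]\leq E(Y_n-X_{n+1})^+\leq A_n^-$. By stationarity, the right side of \eqref{eq:telescope} is therefore at most $A^-_{N+1-n}+A_n^-$. Averaging over $n$, it is at most $\frac2N\sum_nA_n^-$. As $\bar r=r+2/N$, we conclude that $\sum_nA_n^+\leq\sum_nA_n^-$. By convexity and stationarity,
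\[E\ell(X-\eta^\ell)\leq\frac1N\sum_{n=1}^N(A_n^+-A_n^-)\leq0.\]

\emph{Consistency.} Let $z=\rho^\ell(X)$, so $|z|\leq KE|X|$, and let $\zeta_t=\ell(X_t-z)$, which has mean zero. We show that $\sup_\ell|\eta^\ell-z|\to0$ in mean. For some random $\kappa_t\in[r,K\bar r]$,
\[Y_t-z=(1-\kappa_t)(Y_{t-1}-z)+r\zeta_t+\tfrac2N\zeta_t^+.\]
With $w_j=\prod_{0\leq i<j}(1-\kappa_{n-i})$, this gives
\[Y_n-z=w_{n-1}(X_1-z)+\frac2N\sum_{j=0}^{n-2}w_j\zeta_{n-j}^++r\sum_{j=0}^{n-2}w_j\zeta_{n-j}.\]
Here $0\leq w_j\leq(1-r)^j$ and $0\leq w_{j-1}-w_j\leq K\bar r(1-r)^{j-1}$. After averaging over $n$, the first two terms contribute $O(1/(rN))$ to the expected supremum.

For the third, $|\zeta_n+\dots+\zeta_{n-j+1}|\leq Kj\int|\tilde S-S|dx$, where $\tilde S$ is the empirical survival function of these $j$ observations. This bound does not involve $\ell$. By the ergodic theorem and dominated convergence, for each $\epsilon>0$ its expectation is at most $\epsilon j+C_\epsilon$. Summing by parts, the contribution of the third term is at most
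\[rK\bar r\sum_{j\geq1}(1-r)^{j-1}(\epsilon j+C_\epsilon)+r(1-r)^{n-2}\big(\epsilon(n-1)+C_\epsilon\big),\]
which is at most $\epsilon(1+K\bar r/r)+C_\epsilon(r+K\bar r)$. Let $N\to\infty$ and then $\epsilon\to0$. By stationarity, the same bounds apply to the terms of $\eta^\ell$, and (ii) follows.

\emph{Necessity.} Clearly (ii) implies (iii). Under (iii), $K<\infty$ by Theorem \ref{thm:threshold}. Choose one of two acceptable laws at random, call it $Q$, and draw iid losses from it. The sequence is exchangeable, and $\eta_N\to\rho(Q)\leq0$ in $L^1$. By \eqref{eq:lip}, the mixture satisfies $\rho(X)\leq\rho(X-\rho(Q))=\lim\rho(X-\eta_N)\leq0$.

Expectiles clearly satisfy (i). Conversely, let $\rho$ be coherent and satisfy (i), and let $Z$ be acceptable. Mix its law, with weight $s$, with the point mass at zero. Dividing \eqref{eq:choquet} by $s$ and letting $s\to0$ gives $b_gE[Z^+]\leq a_gE[Z^-]$ for all $g\in\CG$. So $e_K(Z)\leq0$, and $\rho=e_K$ by Proposition \ref{prop:index}.
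\end{proof}

\section{Particular risk measures}

We now apply these results to some common measures of tail risk.

\subsection{Expected shortfall}

For $\beta<1$, expected shortfall gives no credit for a rare surplus, so its index is infinite. The explosion found in \cite{Cohen2017} has a counterpart for every possible method.

\begin{proposition}
For every $\beta<1$, every $N$ and every rule $\eta$, the residual risk $\ES_\beta(X-\eta)$ is unbounded over $\Qpar$.
\end{proposition}
\begin{proof}
For $\theta\in(1,2]$, the Pareto density is at most twice the density with $\theta=1$. Hence there is $C$ with $P(\eta\leq C)\geq\beta$ for all these $\theta$. Then
\[\ES_\beta(X-\eta)\geq E[X-\eta\mid\eta\leq C]\geq\frac{\theta}{\theta-1}-C.\qedhere\]
\end{proof}

We can nevertheless make the residual risk small relative to the expected buffer $E[\eta-X]$.

\begin{theorem}
Let $\beta<1$ and $\epsilon>0$. There is a monetary rule with
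\begin{equation}\label{eq:ESbuffer}
\ES_\beta(X-\eta)\leq\epsilon\,E[\eta-X]\qquad\text{for all }P\in\Qiid
\end{equation}
if and only if $(N-1)\beta\epsilon\geq1$. In that case we may take $\eta=\CE_N$, computed for $\rho=(\ES_\beta+\epsilon E)/(1+\epsilon)$.

Suppose $\epsilon=1/\log N$ and $1/\beta=O(N^{1-\zeta})$ for some $\zeta>0$. If the losses are iid and nonnegative, with $S$ regularly varying of index $-\theta<-1$, then $\CE_N/\ES_\beta(X)\to1$ in $L^1$.
\end{theorem}
\begin{proof}
Condition \eqref{eq:ESbuffer} is sufficiency for this $\rho$, whose index is $K=1+1/(\beta\epsilon)$. The first part follows from Theorems \ref{thm:threshold} and \ref{thm:DR}.

For the second, note that $K\leq N$ eventually and $k=O(\log N)$. Let $\Phi(t)=t\,\ES_t(X)=\int_0^\infty\min(S,t)dx$. By Karamata's theorem and Potter's bounds \cite{BGT}, there are $C,c>0$ with $\Phi(st)\leq Cs^c\Phi(t)$ for all $s,t\in(0,1]$. Fix $\delta\in(0,1)$. By \eqref{eq:width}, $u(t)\leq(1+\delta)t+C_\delta k/N$. The distortion of $\rho$ is concave and $K$-Lipschitz, so
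\[\rho(\hat P_N)\leq\CE_N\leq(1+\delta)\rho(\hat P_N)+C_\delta'\frac{Kk}{N}M_N.\]
As $E[M_N]\leq\ES_{1/N}(X)=N\Phi(1/N)$, the last term has expectation
\[O\big((\log N)^2(N\beta)^{-c}\big)\ES_\beta(X)=o\big(\ES_\beta(X)\big).\]
Since $\epsilon\to0$, it remains to treat $\ES_\beta(\hat P_N)$. Any distortion satisfies $|g(t)-g(s)|\leq|t-s|g(s)/s$, and $E|S_N-S|\leq\min\{2S,\sqrt{S/N}\}$. Splitting the integral \eqref{eq:choquet} where $S=\delta\beta$, we obtain
\[E\big|\ES_\beta(\hat P_N)-\ES_\beta(X)\big|\leq\big((N\delta\beta)^{-1/2}+2C\delta^c\big)\ES_\beta(X).\]
Let $N\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{remark}
The growth condition on $1/\beta$ is the one under which \cite{Cohen2017} obtains regularizability in the Pareto model. For a numerical illustration, take $\beta=2.5\%$. With $N=250$ observations, the smallest achievable $\epsilon$ is about $16\%$, and $\epsilon=1\%$ requires $N\geq4001$.
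\end{remark}

\subsection{Expectiles}

The expectile $e_K$ has index $K$. By Proposition \ref{prop:index}, $e_N$ is thus the most conservative convex risk measure which $N$ observations can support. For exchangeable data there is a very simple rule.

\begin{theorem}
Let $\rho=e_K$ and $N>K$, and put
\[K'=K\,\frac{N-1}{N-K}.\]
The empirical expectile $e_{K'}(\hat P_N)$ is sufficient whenever $X_1,\dots,X_{N+1}$ are exchangeable and integrable. For $1\leq\kappa<K'$, the rule $e_\kappa(\hat P_N)$ is not sufficient, even for coin tossing.
\end{theorem}
\begin{proof}
For $x\in\bR^{N+1}$, let $\eta_i$ be the empirical $K'$-expectile with $x_i$ left out. By exchangeability, it is enough to show $\sum_i\ell_K(x_i-\eta_i)\leq0$.

We may assume that $x$ is not constant and, by translation, that $\sum_i\ell_{K'}(x_i)=0$. Let $w_i=K'$ if $x_i>0$, and $w_i=1$ otherwise. Some $x_i$ is positive, so $W=\sum_iw_i\geq K'+N$. As $\ell_{K'}(z)\geq w_jz$ for all $z$,
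\[0=\sum_{j\neq i}\ell_{K'}(x_j-\eta_i)\geq-w_ix_i-(W-w_i)\eta_i,\]
which gives $x_i-\eta_i\leq x_iW/(W-w_i)$. Since $\sum_ix_i^-=K'\sum_ix_i^+$,
\[\sum_i\ell_K(x_i-\eta_i)\leq W\Big(\frac{K}{W-K'}-\frac{K'}{W-1}\Big)\sum_ix_i^+.\]
The inequality $K(W-1)\leq K'(W-K')$ holds with equality at $W=K'+N$, and hence for all larger $W$, as $K'\geq K$. This proves sufficiency.

The rule $e_\kappa(\hat P_N)$ gives a lone unit loss the weight $w=\kappa/(\kappa+N-1)$, and $w<K/N$ when $\kappa<K'$. For Bernoulli losses with small mean $s$, we then have $E\ell_K(X-\eta)=s(K-Nw)+O(s^2)>0$.
\end{proof}

The correction $K'-K=K(K-1)/(N-K)$ is of order $1/N$, like the correction of a conformal quantile. It becomes infinite, so that the rule becomes the sample maximum, exactly at the threshold of Theorem \ref{thm:threshold}.

\subsection{Value at Risk}

Value at Risk is not convex, and the comparison is instructive. For exchangeable data, an order statistic is sufficient at tail probability $\beta$ once $N\geq1/\beta-1$ \cite{VGS}. For stationary data no monetary rule is sufficient, whatever $N$ and $\beta<1$. To see this, let $X_t=(T+t)\bmod m$, with $T$ uniform on $\{0,\dots,m-1\}$ and $m>N$. This sequence is stationary and ergodic, and $P(X>M_N)=1-N/m$ can be made arbitrarily close to one. Expectiles, which take account of the size of the eventual fall, are unaffected.

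\subsection{Distortion risk}

For a distortion, the index can be read from the two endpoint slopes. The Gini distortion $g(s)=s+cs(1-s)$, with $0<c<1$, needs $N\geq(1+c)/(1-c)$. The exponential distortion $g(s)=(1-e^{-cs})/(1-e^{-c})$ needs $N\geq e^c$. Both satisfy the condition on $\nu$ in Theorem \ref{thm:fast}. On the other hand, the power distortion $g(s)=s^\beta$ with $\beta<1$, considered in \cite{Cohen2017}, and the Wang transform have $b_g=\infty$. By Theorem \ref{thm:anyrule}, no rule of any sample size is sufficient for them on $\Qiid$.

\begin{remark}
The threshold $N=K$ is exact, but we have not optimized the constants in $\CE_N$ or $\eta_N^*$, and these rules will be conservative unless $N$ is much larger than $K$. We also leave open whether a monotone rule can achieve the order $1/N$ of Theorem \ref{thm:fast}, and what the best leading constant is.
\end{remark}

\section*{Appendix}

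We first prove the binomial inequality on which Theorem \ref{thm:DR} rests.

\begin{proof}[Proof of Lemma \ref{lem:binomial}]
We may assume $0<s<1$. Let $Y=J-Ns$ and $v=Ns(1-s)$. Then $E[Y^2]=v$ and $E[Y^4]\leq3v^2+v$, so H\"older's inequality gives
\begin{equation}\label{eq:holder}
E[Y^+]=\tfrac12E|Y|\geq\frac{v}{2\sqrt{3v+1}}.
\end{equation}
Let $R=N(s-u(J/N))^+$. We must show $E[R]\leq12e^{-k/2}E[Y^+]$. The event $A=\{R>0\}$ is $\{J<Ns,\ N\kl(J/N,s)>k\}$, so $P(A)\leq e^{-k}$ by Chernoff's bound.

If $v\geq1/2$, then $E[R]\leq E[|Y|I_A]\leq\sqrt v\,e^{-k/2}$. By \eqref{eq:holder}, this is at most $2\sqrt5\,e^{-k/2}E[Y^+]$.

If $v<1/2$ and $s\leq1/2$, then $s<1/N\leq1-e^{-2/N}\leq u(0)$, so $R=0$.

If $v<1/2$ and $s>1/2$, let $J'=N-J$, whose mean is $m=N(1-s)\leq2v$. On $\{J'=0\}$ we have $R=0$. On $\{J'=1\}$ we have $R\leq w$, where $w=N(1-u(1-1/N))\in(0,1]$ satisfies
\[k=\log\frac1w+(N-1)\log\frac{N-1}{N-w}\leq\log\frac1w.\]
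On $\{J'\geq2\}$ we have $R\leq J'I_A$, and $E[J'^2I_{J'\geq2}]\leq2E[J'(J'-1)]\leq2m^2$. As $k\geq2$,
\[E[R]\leq me^{-k}+\sqrt2\,me^{-k/2}\leq3.6\,ve^{-k/2}.\]
Finally, $v\leq\sqrt{10}\,E[Y^+]$ by \eqref{eq:holder}, and $3.6\sqrt{10}<12$.
\end{proof}

For Theorem \ref{thm:fast} we need a comparison in convex order, written $\preceq$. It is a variant of the martingale argument used by Kontorovich \cite{Kontorovich} for Lipschitz functions of unbounded variables.

\begin{lemma}\label{lem:cx}
Let $T$ be a function of integrable iid variables $X_1,\dots,X_N$ which is nondecreasing and $(b/N)$-Lipschitz in each argument. Then $T-ET\preceq b(\bar X_N-EX)$.
\end{lemma}
\begin{proof}
Write $T-ET=\sum_id_i$ as a sum of martingale differences, and let $Y_i=\frac bN(X_i-EX)$. Given $X_1,\dots,X_{i-1}$, both $d_i$ and $Y_i-d_i$ are nondecreasing functions of $X_i$ with mean zero. For convex Lipschitz $\psi$, we have $\psi(Y_i)\geq\psi(d_i)+\psi'(d_i)(Y_i-d_i)$. The last term has nonnegative conditional expectation, by Chebyshev's association inequality. Hence replacing $d_N$ by $Y_N$ does not decrease $E\psi(\sum_id_i)$. As $Y_N$ is independent of the past, we can integrate it out, which leaves a convex Lipschitz function of $\sum_{i<N}d_i$. The result follows by induction.
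\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
Let $T=\rho_g(\hat P_N)$, and note that $g(s)=as+\int\min(s,\beta)\nu(d\beta)$. We shall show
\begin{equation}\label{eq:residual}
\rho_g(X-T)\leq E[B]+(b-a)E[\Psi].
\end{equation}
The loading $\eta_N^*-T=(B+(b-a)\Psi)/a$ is nonnegative and integrable, so subadditivity and \eqref{eq:ab} then give sufficiency.

\emph{Bias.} Let $J\sim\mathrm{Binomial}(N,s)$ and $i=\lfloor N\beta\rfloor$. The difference $\min(s,\beta)-E\min(J/N,\beta)$ equals $E(J/N-\beta)^+$ if $s\leq\beta$, and $E(\beta-J/N)^+$ otherwise. In either case it is at most
\[E[(J/N-s)I_{J>i}]=E[(s-J/N)I_{J\leq i}].\]
By de Moivre's identity \cite{DZ}, this quantity equals both $\frac{i+1}N(1-s)P(J=i+1)$ and $\frac{N-i}NsP(J=i)$, so it is at most $w_\beta P(J=j_\beta)$. As $N\geq3$, we have $1\leq j_\beta\leq N-1$, and for such $j$,
\begin{equation}\label{eq:spacing}
\int_\bR P\big(NS_N(x)=j\big)dx=E[X_{(j)}-X_{(j+1)}].
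\end{equation}
Integrating over $x$ and $\beta$, and using Jensen's inequality for the lower bound,
\begin{equation}\label{eq:bias}
0\leq\rho_g(X)-E[T]=\int_\bR\big(g(S)-Eg(S_N)\big)dx\leq E[B].
\end{equation}

\emph{Variability.} Let $W=T-ET$. By Lemma \ref{lem:cx} and conditional Jensen inequalities,
\[W\preceq b(\bar X_N-EX)\preceq b(\bar X_n-EX)\preceq\frac bn\sum_{i=1}^n(X_i-X_{n+i})\preceq V'G,\]
where $V'=\frac bn\big(\frac\pi2\sum_{i\leq n}(X_i-X_{n+i})^2\big)^{1/2}$. For the last step, the summands are symmetric, so we may multiply them by the signs of independent standard normals $G_i$, and use $E[\sqrt{\pi/2}\,G_i\mid\mathrm{sign}\,G_i]=\mathrm{sign}\,G_i$.

Now $V'\leq V$, and $V'$ is independent of $X_N$ because $2n<N$. For any $z$, the quantity $E_G(z+vG)^+-z^+=\frac12E_G(v|G|-|z|)^+$ is nondecreasing in $v\geq0$. For each $y$, therefore,
\[E(X-W-y)^+\leq E(X_N+V'G-y)^+\leq E(X_N+VG-y)^+.\]
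As $V$ is symmetric in the observations, we may average the last expression over the choice of observation, which bounds it by $E(X-y)^++E[\Psi]$. Taking $y$ to be the minimizer in the formula for $\beta\,\ES_\beta(X)$, we obtain
\[\beta\,\ES_\beta(X-W)\leq\beta\,\ES_\beta(X)+E[\Psi].\]
Since $E[W]=0$, integration against $\nu$ gives $\rho_g(X-W)\leq\rho_g(X)+(b-a)E[\Psi]$. With \eqref{eq:bias}, this proves \eqref{eq:residual}.

\emph{Excess capital.} By \eqref{eq:bias}, it is enough to show that $E[\Psi]$ and $E[B]$ are $O(1/N)$. Let $f$ be the density of $X$, and $D_N=\sup_x|S_N-S|$. At most a fraction $2v\|f\|_\infty+2D_N$ of the sample lies within distance $v$ of any point, so $\Psi\leq\|f\|_\infty V^2+VD_N$. Finite variance gives $E[V^2]=O(1/N)$, and the Dvoretzky--Kiefer--Wolfowitz inequality gives $E[D_N^2]=O(1/N)$. Hence $E[\Psi]=O(1/N)$.

Each value of $j_\beta$ arises from a set of $\beta$ of length at most $2/N$, and $w_\beta\leq4t(1-t)$ for $t=j_\beta/N$. If $\nu$ has a bounded density, it follows that $B\leq\frac CN\int S_N(1-S_N)dx$, whose expectation is $O(1/N)$.

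If $\nu$ has compact support, choose a compact interval $\mathcal I\subset(0,1)$ containing this support in its interior, and consider \eqref{eq:spacing} with $j=j_\beta$. The region where $S(x)\in\mathcal I$ contributes at most
\[C\int_0^1\binom Njs^j(1-s)^{N-j}ds=\frac C{N+1},\]
where $C$ is a Lipschitz constant for the quantile function on $1-\mathcal I$. For $s\notin\mathcal I$ and large $N$, Hoeffding's inequality gives
\[\binom Njs^j(1-s)^{N-j}\leq N^2s(1-s)\binom{N-2}{j-1}s^{j-1}(1-s)^{N-j-1}\leq N^2e^{-cN}s(1-s).\]
As $S(1-S)$ is integrable, the remaining region contributes $o(1/N)$, uniformly over $\beta$ in the support of $\nu$. Thus again $E[B]=O(1/N)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ACJP} M.~Aichele, I.~Cialenco, D.~Jelito and M.~Pitera. Coherent estimation of risk measures. arXiv:2510.05809, 2025.
\bibitem{CRC} A.~N. Angelopoulos, S.~Bates, A.~Fisch, L.~Lei and T.~Schuster. Conformal risk control. \emph{ICLR}, 2024.
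\bibitem{AJT} A.~N. Angelopoulos, M.~I. Jordan and R.~J. Tibshirani. Gradient equilibrium in online learning: theory and applications. Preprint, 2025.
\bibitem{BS} R.~R. Bahadur and L.~J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1956.
\bibitem{BKMR} F.~Bellini, B.~Klar, A.~M\"uller and E.~Rosazza Gianin. Generalized quantiles as risk measures. \emph{Insurance Math. Econom.} 54, 2014.
\bibitem{BJ} R.~H. Berk and D.~H. Jones. Goodness-of-fit test statistics that dominate the Kolmogorov statistics. \emph{Z. Wahrsch. Verw. Gebiete} 47, 1979.
\bibitem{BT} V.~Bignozzi and A.~Tsanakas. Parameter uncertainty and residual estimation risk. \emph{J. Risk Insurance} 83, 2016.
\bibitem{BGT} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem{BL} S.~Bobkov and M.~Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.} 261, 2019.
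\bibitem{Cohen2016} S.~N. Cohen. Data-driven nonlinear expectations for statistical uncertainty in decisions. \emph{Electron. J. Stat.} 11, 2017.
\bibitem{Cohen2017} S.~N. Cohen. Data and uncertainty in extreme risks -- a nonlinear expectations approach. arXiv preprint, 2017.
\bibitem{DZ} P.~Diaconis and S.~Zabell. Closed form summation for classical distributions: variations on a theme of de Moivre. \emph{Statist. Sci.} 6, 1991.
\bibitem{EKM} P.~Embrechts, C.~Kl\"uppelberg and T.~Mikosch. \emph{Modelling Extremal Events for Insurance and Finance}. Springer, 1997.
\bibitem{FGW} B.~Feldman, K.~Giesecke and S.~Weber. A complete characterization of risk functionals for conformal risk control. arXiv:2612.14483, 2026.
\bibitem{FS} H.~F\"ollmer and A.~Schied. \emph{Stochastic Finance}, 4th edition. De Gruyter, 2016.
\bibitem{GT} R.~Gerrard and A.~Tsanakas. Failure probability under parameter uncertainty. \emph{Risk Analysis} 31, 2011.
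\bibitem{GC} I.~Gibbs and E.~Cand\`es. Adaptive conformal inference under distribution shift. \emph{NeurIPS}, 2021.
\bibitem{JST} E.~Jouini, W.~Schachermayer and N.~Touzi. Law invariant risk measures have the Fatou property. \emph{Adv. Math. Econ.} 9, 2006.
\bibitem{Kac} M.~Kac. On the notion of recurrence in discrete stochastic processes. \emph{Bull. Amer. Math. Soc.} 53, 1947.
\bibitem{Kontorovich} A.~Kontorovich. Concentration in unbounded metric spaces and algorithmic stability. \emph{ICML}, 2014.
\bibitem{Kusuoka} S.~Kusuoka. On law invariant coherent risk measures. \emph{Adv. Math. Econ.} 3, 2001.
\bibitem{LL} H.~Liang and Z.-Q. Luo. A distribution optimization framework for confidence bounds of risk measures. arXiv:2306.07059, 2023.
\bibitem{Owen} A.~B. Owen. Nonparametric likelihood confidence bands for a distribution function. \emph{J. Amer. Statist. Assoc.} 90, 1995.
\bibitem{PS2018} M.~Pitera and T.~Schmidt. Unbiased estimation of risk. \emph{J. Banking Finance} 91, 2018.
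\bibitem{PS2022} M.~Pitera and T.~Schmidt. Estimating and backtesting risk under heavy tails. \emph{Insurance Math. Econom.} 104, 2022.
\bibitem{VGS} V.~Vovk, A.~Gammerman and G.~Shafer. \emph{Algorithmic Learning in a Random World}, 2nd edition. Springer, 2022.
\bibitem{Weber} S.~Weber. Distribution-invariant risk measures, information, and dynamic consistency. \emph{Math. Finance} 16, 2006.
\bibitem{Yeh} C.~Yeh, N.~Christianson, A.~Wierman and Y.~Yue. Conformal risk training: end-to-end optimization of conformal risk control. \emph{NeurIPS}, 2025.
\end{thebibliography}
\end{document}
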